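\documentclass[11pt,a4paper]{article}
\usepackage{mathpazo}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\newtheorem*{assumptionu}{Assumption U}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\title{Constrained Information Design by Pairing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doval and Skreta show that, with finitely many states and finitely many
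constraints in expectation, the value of an information design problem is the
concave hull of an auxiliary function with one extra argument per constraint.
This paper gives a short, self-contained proof at the same level of generality:
the objective and the constraints are real-valued Borel functions, and the
designer may choose any Borel distribution of posteriors with the right mean.
The proof pairs two independent draws so that one coordinate cancels, and
repeats. It uses no supporting hyperplanes, no topology, and neither
Carath\'eodory's theorem nor the cited theorem of Rubin and Wesler on which the
original proof rests. The bound on the number of posteriors follows whenever an
optimum exists. The same pairing yields Lagrangian duality under a
relative-interior or a semicontinuity condition.
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper simplifies the proof of the concavification formula for constrained
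information design, Theorem 3.1 in \citet{ds}. Extending \citet{lt}, the formula
says that each constraint on the distribution of posteriors can be treated as
one more coordinate of the prior. The original proof has three layers:
\begin{enumerate}
\item Arbitrary distributions of posteriors are replaced by finitely supported
ones, by citing \citet{rw} and Carath\'eodory's theorem.
\item The set of feasible parameters is identified with a convex hull.
\item Two approximation arguments, based on Corollary 17.1.5 in \citet{rock},
compare the value with the concave hull.
\end{enumerate}
The difficulty sits in the first layer. One must know that the mean of a random
vector belongs to the convex hull of its range, even when that hull is not
closed. Approximating the integral by finite sums only places the mean in the
closure, and the closure can give the wrong value.

\begin{example}[The closed hull is too large]\label{ex:closed}
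Take two equally likely states and identify a posterior with $\mu\in[0,1]$. The
designer receives $f(\mu)=\one[\mu\neq1/2]$ and must satisfy
$\E[-(\mu-1/2)^2]\geq0$. Only the uninformative experiment is feasible, so the
value is $0$. Splitting the prior into $1/2\pm\epsilon$ pays $1$ and misses the
constraint by only $\epsilon^2$. The concave hull in the formula therefore has
to be distinguished from its closure, which equals $1$ at these parameters.
\end{example}

The usual way around this obstacle is a supporting hyperplane argument. The
proof below uses one identity instead. If $X$ is a random vector with mean zero,
$X'$ is an independent copy, and $i$ is a coordinate, then
\begin{equation}\label{eq:pairing}
\E\big[(X_iX'-X_i'X)\,\one[X_i\geq0>X_i']\big]=0 .
\end{equation}
On the indicated event, $X_iX'-X_i'X$ is a nonzero multiple of a convex
combination of the two draws, the multiple is positive, and the $i$th coordinate
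vanishes. Pairing thus removes a coordinate and keeps the mean at zero. Once all
coordinates are gone, the mean has been written as a finite convex combination.

Theorem~\ref{thm:main} is the concavification formula. Its complete proof
consists of the paragraph that turns \eqref{eq:pairing} into
Lemma~\ref{lem:mean} and of two short steps that replace the second and third
layers. The remaining results are not used in that proof.
Corollary~\ref{cor:support} bounds the number of posteriors when an optimum
exists. Theorem~\ref{thm:dual} recovers the duality results of \citet{ds}, under
a relative-interior or a semicontinuity condition.

\paragraph{Related Literature:}
The statements proved here are, up to small refinements, those of \citet{ds}; the
contribution is the proof. Concavification without constraints goes back to
\citet{am} and \citet{kg}. The translation of the constraint functions in the
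proof of Theorem~\ref{thm:main} is taken from \citet{lt} and from Lemma A.1 in
\citet{ds}. Lemma~\ref{lem:mean} is the theorem of \citet{rw}; see also
\citet{richter}. The simplest earlier proofs of it that I know use supporting
hyperplanes, as in \citet{bt}. Remark~\ref{rem:compare} compares the two
arguments.

Pairing is an old device. On the real line, \eqref{eq:pairing} underlies the
decomposition of a centered law into centered two-point laws, familiar from
Skorokhod embedding; see \citet{pinelis}, and \citet{domansky} for the plane.
\citet{mr} decompose laws subject to several moment conditions. Combining a
positive and a negative term to cancel a coordinate is also the step of
Fourier--Motzkin elimination, which \citet{bmr} develop for semi-infinite
programs. I have not seen \eqref{eq:pairing} iterated to prove
Lemma~\ref{lem:mean} or the concavification formula.

The closest alternative within information design is \citet{btz}. They prove the
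support bound for continuous constraints and an upper-semicontinuous objective.
They too treat the constraints one at a time, but after passing to an extreme
point by Bauer's maximum principle. \citet{zhong} obtains finitely supported
solutions for continuous functions. For measurable data, \citet{hkw} study
extreme points of moment problems, and take Richter's theorem as an input to
their result on optimal values.

\section{The design problem}\label{sec:model}

\paragraph{Primitives}
The state space $\Omega$ has $N$ elements, and $\Delta(\Omega)\subset\R^N$ is the
simplex of beliefs. There are $I\geq0$ inequality constraints and $E\geq0$
equality constraints; put $k=I+E$. The objective $f:\Delta(\Omega)\to\R$ and the
constraint map $g:\Delta(\Omega)\to\R^k$ are Borel. For $a,b\in\R^k$, write
\[
a\succeq b\quad\text{if}\quad a_i\geq b_i\ \text{ for } i\leq I
\quad\text{and}\quad a_i=b_i\ \text{ for } i>I .
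\]

\paragraph{The program:}
Given $(\mu_0,\gamma)\in\R^{N+k}$, call a Borel probability measure $\tau$ on
$\Delta(\Omega)$ \emph{feasible at $(\mu_0,\gamma)$} if $f$ and $g$ are
$\tau$-integrable, $\E_\tau[\mu]=\mu_0$, and
$\E_\tau[g]\succeq\gamma$.\footnote{Admitting infinite expectations does not
change the value; see Remark~\ref{rem:infinite}.} The designer's value is
\begin{equation}\tag{CID}\label{eq:cid}
V(\mu_0,\gamma)=\sup\{\E_\tau[f]:\tau\text{ is feasible at }(\mu_0,\gamma)\},
\end{equation}
with $\sup\emptyset=-\infty$. A \emph{solution} is a feasible $\tau$ that attains
the supremum.

\begin{definition}[Concave hull]\label{def:cav}
For $h:\R^d\to[-\infty,\infty)$, set
\[
\cav h(x)=\sup\big\{y\in\R:(x,y)\in\conv\{(x',y')\in\R^{d+1}:y'\leq h(x')\}\big\},
\]
where $\conv$ denotes the set of finite convex combinations. Functions on
$\Delta(\Omega)$ are extended by $-\infty$.
\end{definition}

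\paragraph{Assumptions:}
Theorem~\ref{thm:main} requires nothing more. The following condition appears
only in the last part of Theorem~\ref{thm:dual}.

\begin{assumptionu}
The functions $f,g_1,\dots,g_I$ are upper-semicontinuous, and
$g_{I+1},\dots,g_k$ are continuous.
\end{assumptionu}

\section{Main results}\label{sec:main}

\paragraph{The auxiliary objective:}
Following \citet{ds}, let $f^g(\mu,\tilde\gamma)$ equal $f(\mu)$ when
$\mu\in\Delta(\Omega)$ and $g(\mu)\succeq\tilde\gamma$, and $-\infty$ otherwise.
Its hypograph is
\[
H=\{(\mu,\tilde\gamma,y)\in\Delta(\Omega)\times\R^k\times\R:
g(\mu)\succeq\tilde\gamma,\ f(\mu)\geq y\}.
\]

\begin{theorem}[\citealp{ds}]\label{thm:main}
$V(\mu_0,\gamma)=\cav f^g(\mu_0,\gamma)$ for every $(\mu_0,\gamma)\in\R^{N+k}$.
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. A convex combination of points of $H$
is already a feasible distribution, which gives one inequality. For the other, a
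feasible distribution defines a random point of $H$, and pairing puts its mean in
$\conv H$. The argument makes no distinction between feasible and infeasible
parameters, or between finite and infinite values.

\begin{remark}[Comparison with earlier proofs]\label{rem:compare}
To make the proof in \citet{ds} self-contained, one must add a proof of
Lemma~\ref{lem:mean}. The argument of \citet{bt} reduces the dimension as far as
possible, uses supporting hyperplanes to place the mean in the interior of the
closed hull, and then uses that a convex set and its closure have the same
interior. A variant separates the mean from the hull and inducts on the
dimension. Both are brief once separation for arbitrary convex sets is granted,
but that theorem needs its own proof, usually by nearest points and compactness.
The pairing proof keeps the descent in dimension and replaces all of this
geometry by \eqref{eq:pairing}. Its only input beyond the basic properties of the
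integral is that expectations of independent factors multiply.
\end{remark}

\paragraph{The number of posteriors:}
For a feasible $\tau$, let $B(\tau)$ be the number of indices $i\leq I$ with
$\E_\tau[g_i]=\gamma_i$.

\begin{cor}\label{cor:support}
If \eqref{eq:cid} has a solution, then it has a solution $\tau^\star$ with
\[
|\supp\tau^\star|\leq N+B(\tau^\star)+E\leq N+I+E .
\]
\end{cor}

This contains Corollary 3.1 in \citet{ds}. It also gives their Corollary 3.2,
when the hypothesis there is read as saying that at most $B$ inequality
constraints bind at each solution.\footnote{The count cannot be taken at an
arbitrary solution. With two equally likely states, $f=0$, and the two
constraints $1/3\leq\tau(\{1/2\})\leq2/3$, some solution leaves both slack, yet
every feasible distribution has at least three posteriors.}

\subsection{The Lagrangian}

Fix $(\mu_0,\gamma)$. Let $\Gamma$ be the convex set of those $\tilde\gamma$ for
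which some distribution is feasible at $(\mu_0,\tilde\gamma)$. For
$t\in T=\R_+^I\times\R^E$, put
\[
L(t)=\cav(f+t\cdot g)(\mu_0)-t\cdot\gamma .
\]

\begin{theorem}\label{thm:dual}
Suppose that $\gamma\in\Gamma$.
\begin{enumerate}
\item[(i)] $V(\mu_0,\gamma)\leq\inf_TL$.
\item[(ii)] If $\gamma$ is in the relative interior of $\Gamma$, then
$V(\mu_0,\gamma)=L(t^*)$ for some $t^*\in T$.
\item[(iii)] Under Assumption U, $V(\mu_0,\gamma)=\inf_TL$ and \eqref{eq:cid} has
a solution.
\end{enumerate}
\end{theorem}

Theorems 3.2 and 3.3 in \citet{ds} follow. Their first sufficient condition is
that $(\mu_0,\gamma)$ be interior to the set of feasible parameters, necessarily
in the relative sense. Restricting to the prior $\mu_0$ then gives the hypothesis
of (ii). Their Slater condition supplies a vector $a\succeq\gamma$ such that
every nearby vector $a+u$ equals $\E_\tau[g]$ for some finitely supported $\tau$
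with mean $\mu_0$. Since $a+u\succeq\gamma+u$, the point $\gamma$ is interior to
$\Gamma$, and (ii) applies again. Some hypothesis is needed for equality: in
Example~\ref{ex:closed}, $V=0$ while $L\equiv1$.

\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{The concavification formula}

\begin{lemma}\label{lem:mean}
If an integrable random vector $Z$ takes its values in a convex set
$K\subseteq\R^d$, then $\E[Z]\in K$.
\end{lemma}

\begin{proof}
Translate so that $\E[Z]=0$, and let $K^+=\{sz:s>0,\ z\in K\}$. It suffices to
show that $0\in K^+$. Among all mean-zero random vectors with values in $K^+$, on
any probability space, choose $X$ with the fewest coordinates that are not almost
surely zero. Suppose $X_i$ is such a coordinate. Then
\[
c=\E\big[X_i\one[X_i\geq0]\big]=\E\big[-X_i\one[X_i<0]\big]>0 .
\]
Let $X'$ be an independent copy of $X$, and put
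\[
W=X_iX'-X_i'X,\qquad A=\{X_i\geq0>X_i'\}.
\]
The event $A$ has positive probability, and $W\in K^+$ on $A$ because $K$ is
convex. By independence, $W$ is integrable and
\[
\E[W\one_A]=c\,\E\big[X'\one[X_i'<0]\big]+c\,\E\big[X\one[X_i\geq0]\big]
=c\,\E[X]=0 .
\]
So $W$, conditioned on $A$, has mean zero and values in $K^+$. But $W_i=0$, and
$W_j=0$ almost surely whenever $X_j=0$ almost surely. This contradicts the choice
of $X$. Hence $X=0$ almost surely, and $0\in K^+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Suppose $(\mu_0,\gamma,y)=\sum_m\lambda_m(\mu_m,\gamma_m,y_m)$ is a convex
combination of points of $H$. Then $\tau=\sum_m\lambda_m\delta_{\mu_m}$ has mean
$\mu_0$, satisfies $\E_\tau[g]\succeq\gamma$, and pays $\E_\tau[f]\geq y$. Hence
$V(\mu_0,\gamma)\geq\cav f^g(\mu_0,\gamma)$.

(b) Suppose $\tau$ is feasible at $(\mu_0,\gamma)$. Since
$\E_\tau[g]\succeq\gamma$, the vector
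\[
Z(\mu)=\big(\mu,\ g(\mu)-\E_\tau[g]+\gamma,\ f(\mu)\big)
\]
lies in $H$ for every $\mu$. By Lemma~\ref{lem:mean}, its mean
$(\mu_0,\gamma,\E_\tau[f])$ lies in $\conv H$. Hence
$V(\mu_0,\gamma)\leq\cav f^g(\mu_0,\gamma)$.
\end{proof}

\begin{remark}[Infinite expectations]\label{rem:infinite}
One might also admit distributions with $\E_\tau[f]=\pm\infty$, or with
$\E_\tau[g_i]=+\infty$ for some $i\leq I$. Those with $\E_\tau[f]=-\infty$ do not
affect the supremum. For the others, replace each function $h$ with infinite
expectation by $\min\{h,n\}$ in the definition of $Z$. By monotone convergence,
the truncated constraints hold for large $n$, so $Z$ still takes values in the
original set $H$. Letting $n\to\infty$ in (b) gives
$\E_\tau[f]\leq\cav f^g(\mu_0,\gamma)$ as before.
\end{remark}

\subsection{The support bound}

The next argument is the usual reduction to a basic solution of a linear program.

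\begin{proof}[Proof of Corollary~\ref{cor:support}]
Applying (b) and then (a) to a solution produces a finitely supported solution.
Among these, choose $\tau^\star=\sum_{m=1}^M\lambda_m\delta_{\mu_m}$, with
distinct $\mu_m$ and positive weights, to minimize $M$ plus the number of slack
inequality constraints. If $M>N+B(\tau^\star)+E$, some nonzero $c\in\R^M$
satisfies $\sum_mc_m\mu_m=0$ and $\sum_mc_mg_i(\mu_m)=0$ for every $i$ with
$\E_{\tau^\star}[g_i]=\gamma_i$. Choose its sign so that
$\sum_mc_mf(\mu_m)\geq0$. The coordinates of each $\mu_m$ sum to one, so
$\sum_mc_m=0$ and some $c_m$ is negative. Move the weights along $\lambda+sc$,
increasing $s$ from zero until a weight vanishes or a slack constraint binds. The
result is a solution with a smaller count, a contradiction.
\end{proof}

\subsection{Duality}

Multipliers are found by the same pairing, applied to points rather than draws.
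In this form it is the classical extension step of the Hahn--Banach theorem.

\begin{lemma}\label{lem:mult}
Let $S\subseteq\R^k\times\R$ be convex, and let $0$ be in the relative interior
of its projection $P$ on $\R^k$. If $v\in\R$ satisfies $y\leq v$ whenever
$(0,y)\in S$, then some $t\in\R^k$ satisfies $y+t\cdot x\leq v$ for all
$(x,y)\in S$.
\end{lemma}

\begin{proof}
Passing to coordinates on the span of $P$, assume that $0$ is interior to $P$.
Let $S_i=\{(x,y)\in S:x_j=0\text{ for all }j>i\}$. Suppose that
$\ell(x,y)=y-v+\sum_{j<i}t_jx_j$ is nonpositive on $S_{i-1}$, as it is for $i=1$.
Take $z=(x,y)$ and $z'=(x',y')$ in $S_i$ with $x_i>0>x_i'$; points of both kinds
exist. The convex combination $(x_iz'-x_i'z)/(x_i-x_i')$ lies in $S_{i-1}$, so
$x_i\ell(z')-x_i'\ell(z)\leq0$, that is,
\[
\ell(z)/x_i\leq\ell(z')/x_i' .
\]
Choose $-t_i$ between the supremum of the left side and the infimum of the right
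side. Then $\ell+t_ix_i\leq0$ on $S_i$. The case $i=k$ is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
Write $V=V(\mu_0,\gamma)$, and note that $V>-\infty$.

(i) If $\tau$ is feasible and $t\in T$, then
$\E_\tau[f]\leq\E_\tau[f+t\cdot g]-t\cdot\gamma\leq L(t)$. The second inequality
is Theorem~\ref{thm:main} for the objective $f+t\cdot g$ and no constraints.

For the other parts, let $S=\{(x,y):(\mu_0,\gamma+x,y)\in\conv H\}$. By (a) and
(b), its projection on $\R^k$ is $\Gamma-\gamma$, and $\sup\{y:(0,y)\in S\}=V$.
Moreover, for real $v$,
\begin{equation}\label{eq:bound}
y+t\cdot x\leq v\ \text{ on }S\quad\Longrightarrow\quad
t\in T\ \text{ and }\ L(t)\leq v .
\end{equation}
Indeed, $S$ is nonempty and stable under lowering $x_i$ for $i\leq I$, which
forces $t_i\geq0$. Also $(\E_\tau[g]-\gamma,\E_\tau[f])\in S$ for every finitely
supported $\tau$ with mean $\mu_0$. Taking the supremum over these $\tau$ gives
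$L(t)\leq v$.

(ii) If $V=+\infty$, any $t^*\in T$ works by (i). Otherwise, apply
Lemma~\ref{lem:mult} with $v=V$, and use \eqref{eq:bound} and (i).

(iii) Let $S^n=S+([-1/n,1/n]^k\times\{0\})$ and $v_n=\sup\{y:(0,y)\in S^n\}$.
Then $V\leq v_n\leq\max f<\infty$, and $0$ is interior to the projection of
$S^n$. Since $S\subseteq S^n$, Lemma~\ref{lem:mult} and \eqref{eq:bound} give
$\inf_TL\leq v_n$. By (a), there are distributions $\tau_n$ with mean $\mu_0$
that meet each constraint to within $1/n$ and satisfy
$\E_{\tau_n}[f]\geq\inf_TL-1/n$.

On a compact metric space, every sequence of Borel probability measures has a
weakly convergent subsequence, and $\tau\mapsto\E_\tau[h]$ is
upper-semicontinuous whenever $h$ is \citep[Chapter~15]{ab}.\footnote{For $h$
unbounded below, take the infimum over the bounded functions $\max\{h,-m\}$.} A
limit point $\tau$ of $(\tau_n)$ therefore has mean $\mu_0$ and satisfies
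$\E_\tau[g]\succeq\gamma$ and $\E_\tau[f]\geq\inf_TL\geq V$. The functions $f$
and $g_i$ are bounded above and their expectations exceed $-\infty$, so they are
integrable. Thus $\tau$ is feasible, and $\E_\tau[f]=V=\inf_TL$.
\end{proof}

\end{document}
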